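\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title[A reverse EPI via H\"older's inequality]{The Fu--Li reverse entropy power inequality via H\"older's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Fu and Li: among independent real-valued log-concave random variables $X, Y$ with prescribed $\infty$-R\'enyi entropies, exponential ones maximize $h_\infty(X+Y)$. Their discrete analog, for two i.i.d.\ integer-valued monotone log-concave random variables, also receives a short proof. The tools are H\"older's inequality, an estimate for the power mean of a single density on an interval, and, in the discrete case, the hazard rate.
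\end{abstract}

\maketitle

\section{Introduction}

For a random vector $X$ in $\R^d$ with density $f$, write $h(X)=-\int f\log f$ for its \textit{differential entropy}. By the \textit{entropy power inequality} (EPI) of Shannon \cite{Sha48} and Stam \cite{Sta59}, independent random vectors $X$ and $Y$ satisfy
$$
e^{\frac2d h(X+Y)}\geq e^{\frac2d h(X)}+e^{\frac2d h(Y)}
$$
whenever the three entropies exist.

Bounds in the opposite direction are available for \textit{log-concave} random vectors, whose densities have the form $e^{-V}$ with $V:\R^d\to\R\cup\{\infty\}$ convex. Bobkov and Madiman \cite{BM12} reversed the EPI in this class, up to a constant factor and volume preserving linear maps of the summands. For independent and identically distributed (i.i.d.) log-concave summands, the bound $h(X+Y)-h(X)\leq d\log 2$ goes back to Cover and Zhang \cite{CZ94}. A folklore conjecture, recorded in \cite{FL25}, predicts that exponential distributions give the largest increment. The case $d=1$ is proved in a recent preprint of Ky and Dang \cite{KD27}.

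This note concerns the \textit{$\infty$-R\'enyi entropy} $h_\infty(X)=-\log\|f\|_\infty$. When $X$ is integer-valued with probability mass function $f$, the same expression is denoted by $H_\infty(X)$. Our purpose is to simplify the proof of the following result.

\begin{thm}[Fu and Li \cite{FL25}, Theorems 1.2 and 4.3]\label{thm:main}
\leavevmode
\begin{enumerate}
\item Suppose that $X, Y$ are independent log-concave random variables on $\R$, and that $Z, W$ are independent and exponentially distributed, with $h_\infty(Z)=h_\infty(X)$ and $h_\infty(W)=h_\infty(Y)$. Then
$$
h_\infty(X+Y)\leq h_\infty(Z+W).
$$
\item Suppose that $X, Y$ are i.i.d.\ on $\Z$, with a log-concave probability mass function that is monotone on its support. Then
$$
H_\infty(X+Y)<H_\infty(X)+1,
$$
and the constant $1$ is optimal.
\end{enumerate}
\end{thm}

The only earlier proof of part (1) that we know is the one in \cite{FL25}. It shows that the decreasing rearrangement $f\mapsto f^\downarrow$ preserves log-concavity, establishes the reverse Riesz-type inequality $\|f*g\|_\infty\geq\|f^\downarrow*g^\downarrow\|_\infty$ for unimodal functions, and then replaces the two summands by exponentials, one at a time, through a transport map. The last step is carried out by majorization (\cite{FL25}, Lemma 3.8) or, more briefly, by a change of variable (\cite{FL25}, Remark 3.10).

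The proof below needs no rearrangement inequality and no transport map. We restrict the convolution integral to an interval and split it, by the reverse form of H\"older's inequality, into a power mean of $f$ times a power mean of $g$. With the exponents
$$
p=1-\frac{\|g\|_\infty}{\|f\|_\infty},\qquad q=1-\frac{\|f\|_\infty}{\|g\|_\infty},
$$
this splitting loses nothing for exponential densities. What remains is an elementary statement about one density, Lemma \ref{lem:interval}. For part (2), the product formula for a mass function in terms of its hazard rates replaces the case analysis and series estimates of \cite{FL25}.

\begin{rmk}
Several ingredients have precedents. The idea of aligning two intervals of equal length comes from the proof of Lemma 3.5 of \cite{FL25}, and our discrete proof starts from the same inequality \eqref{eq:first-step} as theirs. Proposition \ref{prop:width} is standard; it is the level set form of the log-concavity of $f^\downarrow$. Ky and Dang (\cite{KD27}, Section 2.2) use it for decreasing densities, together with Jensen's inequality for $f*f$ on an interval, and their estimate (12) contains the case $p=0$ of \eqref{eq:A} for such densities. Integrating a monotone function against a function with one sign change is a classical device; see \cite{KN63}. So is the use of increasing hazard rates; see \cite{BP65}. No result of these works is assumed here.
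\end{rmk}

Two related results complete the picture. Rogozin \cite{Rog87} showed that, for independent real-valued summands with prescribed $\infty$-R\'enyi entropies, uniform distributions minimize the $\infty$-R\'enyi entropy of the sum. For i.i.d.\ log-concave random vectors in $\R^d$, Fu and Li \cite{FL26} recently obtained $h_\infty(X+Y)\leq h_\infty(X)+d\log(27/8)$.

\section{Power means and level sets}

This section records two standard facts, with their proofs. We write $|I|$ for the length of an interval $I$, and $e_a(x)=ae^{-ax}\mathbf 1_{[0,\infty)}(x)$ for the exponential density with maximum $a$. Log-concave densities on $\R$ are taken to be upper semicontinuous, which changes them at no more than two points. Such a density $f$ attains its maximum, and $\{f\geq c\}$ is a compact interval for $0<c\leq\|f\|_\infty$.

\subsection{Power means}

Let $u\geq0$ be a bounded measurable function on a compact interval $I$ with $|I|>0$. Its \textit{power means} are
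$$
M_p(u;I)=\Big(\frac1{|I|}\int_I u^p\Big)^{1/p}\quad(p\neq0),\qquad
M_0(u;I)=\exp\Big(\frac1{|I|}\int_I\log u\Big).
$$
Means of order $p\leq 0$ will only be applied to functions bounded away from zero on $I$. For every $p$, the mean is non-decreasing and positively homogeneous in $u$, and it is unchanged by an affine change of variable.

\begin{prop}[Reverse H\"older inequality]\label{prop:holder}
Let $p\leq 0\leq q<1$ satisfy $(1-p)(1-q)=1$. Then
$$
\int_I uv\geq |I|\,M_p(u;I)\,M_q(v;I),
$$
with equality if $uv$ is a constant multiple of $u^p$.
\end{prop}

\begin{proof}
We may assume $|I|=1$. For $p=q=0$, this is Jensen's inequality. Otherwise $0<q<1$ and $p(1-q)=-q$, so H\"older's inequality gives
$$
\int_I v^q=\int_I (uv)^q(u^p)^{1-q}\leq\Big(\int_I uv\Big)^q M_p(u;I)^{-q},
$$
and we take $q$-th roots. In both cases equality holds if $uv/u^p$ is constant.
\end{proof}

\subsection{Level sets}

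\begin{prop}\label{prop:width}
Let $e^{-V}$ be a log-concave density on $\R$ with $\min V=0$. Then $\ell(s)=|\{V\leq s\}|$ is concave on $(0,\infty)$. Hence the image of Lebesgue measure under $V$ has a non-increasing density on $(0,\infty)$, namely the right derivative $\ell'$.
\end{prop}

\begin{proof}
For $s_0,s_1>0$ and $\lambda\in[0,1]$, the convexity of $V$ gives
$$
(1-\lambda)\{V\leq s_0\}+\lambda\{V\leq s_1\}\subseteq\{V\leq(1-\lambda)s_0+\lambda s_1\}.
$$
The left side is an interval of length $(1-\lambda)\ell(s_0)+\lambda\ell(s_1)$, so $\ell$ is concave. In particular, $|\{s_0<V\leq s_1\}|=\int_{s_0}^{s_1}\ell'$ for $0<s_0<s_1$.
\end{proof}

\section{Main Results}

In terms of densities, part (1) of Theorem \ref{thm:main} is the following statement.

\begin{thm}\label{thm:continuous}
If $f$ and $g$ are log-concave probability densities on $\R$ with maxima $a$ and $b$, then
$$
\|f*g\|_\infty\geq\|e_a*e_b\|_\infty.
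$$
\end{thm}

Log-concavity enters only through the next lemma.

\begin{lem}\label{lem:interval}
Let $f$ be a log-concave probability density on $\R$ with maximum $a$. Let $p<1$ and $t>0$ satisfy $\int_0^{at}e^{-ps}\,ds=1$. Then there is a compact interval $I$ of length $t$, on which $f$ is bounded away from zero if $p\leq0$, such that
\begin{equation}\label{eq:interval}
M_p(f;I)\geq M_p(e_a;[0,t]).
\end{equation}
\end{lem}

\begin{proof}
Replacing $f$ by $f(\cdot/a)/a$ and $t$ by $at$, and translating, we may assume that $a=1$ and $f=e^{-V}$ with $V\geq V(0)=0$. We make two observations about the interval $K=\{V\leq t\}$.

First, the function $\Phi(s)=e^{-ps}\mathbf 1_{[0,t]}(s)-e^{-s}$ is non-negative on $[0,t]$ and negative on $(t,\infty)$. It vanishes at $0$ and at $\infty$, and $\int_0^\infty\Phi=0$ by hypothesis. Proposition \ref{prop:width} therefore gives
\begin{equation}\label{eq:A}
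\int_K f^p-1=\int_\R\Phi(V(x))\,dx=\int_0^\infty\Phi\,\ell'\geq\ell'(t)\int_0^\infty\Phi=0.
\end{equation}
In particular, $|K|>0$.

Second, \eqref{eq:interval} holds for every compact interval $I$ of positive length with $0\in I\subseteq K$. Indeed, if $c\neq0$ is an endpoint of $I$, convexity gives $f(\lambda c)\geq e^{-\lambda t}$ for $0\leq\lambda\leq1$. So the mean of order $p$ of $f$ over the segment from $0$ to $c$ is at least $M_p(e_1;[0,t])$. The interval $I$ consists of one or two such segments, and the same bound follows for $I$.

If $|K|\geq t$, we choose such an interval $I$ of length $t$, and we are done. This is always the case when $p\leq0$, because then
$$
\frac1{|K|}\leq\frac1{|K|}\int_K f^p\leq\frac1t\int_0^te^{-ps}\,ds=\frac1t
$$
by \eqref{eq:A} and the second observation with $I=K$. (For $p=0$, both middle terms equal $1$.) If $|K|<t$, we thus have $p>0$, and we take any compact interval $I\supseteq K$ of length $t$. By \eqref{eq:A}, $\int_If^p\geq1=\int_0^te_1^p$, which is \eqref{eq:interval}.
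\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:continuous}]
Assume $a\leq b$, and put $p=1-b/a$ and $q=1-a/b$. These exponents satisfy the hypothesis of Proposition \ref{prop:holder}. For $x>0$, the density $k=e_a*e_b$ is
\begin{equation}\label{eq:k}
k(x)=e_b(x)\int_0^{ax}e^{-ps}\,ds=e_a(x)\int_0^{bx}e^{-qs}\,ds,
\end{equation}
and differentiation gives $k'=b(e_a-k)=a(e_b-k)$. Since $k$ vanishes at $0$ and at $\infty$, it attains its maximum at some $t>0$. There $k(t)=e_a(t)=e_b(t)$, so both integrals in \eqref{eq:k} equal $1$ at $x=t$.

We may therefore apply Lemma \ref{lem:interval} to $(f,p)$ and to $(g,q)$, and obtain intervals $I$ and $J$ of the same length $t$. Choose $z$ with $z-I=J$. By Proposition \ref{prop:holder} and the lemma,
\begin{align*}
(f*g)(z)&\geq\int_If(x)g(z-x)\,dx\\
&\geq t\,M_p(f;I)\,M_q(g;J)\\
&\geq t\,M_p(e_a;[0,t])\,M_q(e_b;[0,t])\\
&=\int_0^te_a(x)e_b(t-x)\,dx=\|e_a*e_b\|_\infty.
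\end{align*}
The last line uses the equality case of Proposition \ref{prop:holder}: on $[0,t]$, both $e_a(x)e_b(t-x)$ and $e_a(x)^p$ are constant multiples of $e^{(b-a)x}$. Finally, $f*g$ is continuous, because $f\in L^1$ and $g\in L^\infty$. Hence $\|f*g\|_\infty\geq(f*g)(z)$.
\end{proof}

\begin{rmk}
For $a\neq b$, the relation $k(t)=e_a(t)=e_b(t)$ gives the explicit bound
$$
\|f*g\|_\infty\geq a^{b/(b-a)}\,b^{-a/(b-a)}.
$$
For $a=b$, we have $t=1/a$ and the bound is $a/e$, that is, $h_\infty(X+Y)\leq h_\infty(X)+1$. In this case the lemma says that each density has geometric mean at least $a/\sqrt e$ on some interval of length $1/a$, and Jensen's inequality finishes the proof.
\end{rmk}

\section{The Analog for Integer-valued Log-concave Random Variables}

A probability mass function $f$ on $\Z$ is \textit{log-concave} if its support is a set of consecutive integers on which the ratio $f(j+1)/f(j)$ is non-increasing. Part (2) of Theorem \ref{thm:main} can be restated as follows.

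\begin{thm}\label{thm:discrete}
If a log-concave probability mass function $f$ on $\Z$ is monotone on its support, then
$$
\|f*f\|_\infty>e^{-1}\|f\|_\infty.
$$
No larger constant can replace $e^{-1}$.
\end{thm}

\begin{proof}
After a reflection and a translation, the support of $f$ starts at $0$ and $a=f(0)=\|f\|_\infty$. Log-concavity gives $f(i)f(j)\geq f(0)f(i+j)$ for $i,j\geq0$. Summing over $i+j=n-1$, we get
\begin{equation}\label{eq:first-step}
(f*f)(n-1)\geq a\,nf(n-1),\qquad n\geq1.
\end{equation}

For $j$ in the support, let $r_j=f(j)/\sum_{i\geq j}f(i)$ be the \textit{hazard rate}. It is non-decreasing in $j$, since each term of $1/r_j=\sum_{i\geq0}f(j+i)/f(j)$ is non-increasing. It is positive, and it equals $1$ at the last point of the support if there is one. So there is a least $n\geq1$, with $n-1$ in the support, such that $r_{n-1}\geq1/(n+1)$. Put $r=\min\{r_{n-1},1/n\}$. By monotonicity and the minimality of $n$, we have $r_j\leq r$ for $0\leq j\leq n-2$. Therefore
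$$
nf(n-1)=nr_{n-1}\prod_{j=0}^{n-2}(1-r_j)\geq nr(1-r)^{n-1}\geq\Big(\frac n{n+1}\Big)^n>\frac1e.
$$
The second inequality holds because $x(1-x)^{n-1}$ increases on $[0,1/n]$ and $1/(n+1)\leq r\leq1/n$. Together with \eqref{eq:first-step}, this proves the bound.

For the geometric distribution $f(j)=a(1-a)^j$, $j\geq0$, with $0<a<1$, equality holds in \eqref{eq:first-step}. Hence
$$
\frac{\|f*f\|_\infty}{\|f\|_\infty}=\max_{n\geq1}na(1-a)^{n-1}\leq\max_{n\geq1}\frac{na\,e^{-na}}{1-a}\leq\frac1{e(1-a)}.
$$
Letting $a\to0$ shows that the constant is optimal.
\end{proof}

\end{document}
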